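\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cl}{\mathrm{cl}}

\title{Submodular Sequencing from Samples Is PSPACE-Hard\\ Even When the Samples Determine the Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the information in a data set an efficient algorithm can use when it ranks $n$ items to maximize a sum of monotone submodular functions. The data are uniformly random lists and their noisy utilities, as in the model of Yuan and Tang. We call an instance \emph{determined} if its pairwise statistics, which polynomially many samples reveal, force one list to be nearly optimal for every utility that shares them. We give a polynomial-space algorithm with ratio $1-O(1/n)$ on determined instances, and a polynomial-time algorithm with ratio $\Omega(n^{-1/3})$ that needs no assumption on curvature. Our main result is that this gap is inherent: for any fixed $\delta\in(0,1/3)$, the ratio $n^{-1/3+\delta}$ is attainable on determined instances in randomized polynomial time if and only if $\PSPACE=\BPP$. The lower bound holds for noise-free samples and for one submodular function under a cardinality constraint. Thus optimization from samples can fail for purely computational reasons.
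\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns in summarization, marketing and recommendation. When the chosen items are displayed in a list, their order matters as well. In \emph{sequential submodular maximization} \citep{asadpour,zhang} there are $n$ items and monotone submodular functions $f_1,\dots,f_k$. The goal is a list $\pi$ maximizing $F(\pi)=\sum_t f_t(\pi_{[t]})$, where $\pi_{[t]}$ is the set of its first $t$ items. For an online store, $f_t$ accounts for the customers who look at $t$ products, and $F(\pi)$ is the probability of a sale. With oracle access, the ratio $1-1/e$ is attainable in polynomial time \citep{asadpour}.

A store has no oracle. It has a log of displayed lists and their outcomes. \citet{yuan} modeled the log by uniformly random lists of uniformly random length. They obtained a constant ratio when the curvature $c$ of the $f_t$ is bounded away from $1$. Their guarantee vanishes at $c=1$. Some loss is unavoidable there, because a good solution can be hidden from the samples altogether \citep{brs17}.

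These worst-case results leave the store's own question open. It holds one particular data set, and it wants a good list whenever \emph{that data set}, together with diminishing returns, implies that the list is good. Is lack of information the only obstacle to optimization from samples?

We show that it is not, and we find both the complexity and the size of the second obstacle (Theorem~\ref{thm:main}). Any guarantee implied by the pairwise statistics of the data can be attained in polynomial space. A ratio of $\Omega(n^{-1/3})$ can always be attained in polynomial time. Improving the exponent $1/3$ is $\PSPACE$-hard under randomized reductions, even when the statistics imply that some list is within $1/n$ of optimal. All three statements concern the sampling model of Yuan and Tang.

The lower bound makes the values on pairs of items simulate an interactive proof. If the proof is accepted, a chain of submodular inequalities shows that a large group of items is redundant, and this chain tolerates sampling error. If the proof is rejected, the group can be very valuable without any visible effect on the samples. Among many groups exactly one is valuable. The data single it out, but identifying it is $\PSPACE$-hard.

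\section{Related Work}
\citet{balcan} studied learning submodular functions from samples, and \citet{brs17} introduced optimization from samples. The latter paper shows that $n^{-1/4}$ is essentially the best ratio for monotone submodular set functions. Its algorithm samples sets of size $\sqrt n$, which may be infeasible, so it does not conflict with our exponent $1/3$ for feasible samples. Constant ratios are known under bounded curvature \citep{brs16,yuan} and with richer feedback \citep{chen}. The lower bounds of \citet{brs16,brs17} are information-theoretic and do not apply to instances whose solution is determined by the data.

Reasoning from finitely many values of a submodular function was considered by \citet{seshadhri} and \citet{bhaskar}, who left open the complexity of extending such values exactly or approximately. For coverage functions, related problems are $\mathsf{NP}$-hard or $\mathsf{coNP}$-hard \citep{hannula,im}. These results concern exact constraints on adversarially chosen sets. We need random samples, tolerance to noise, and a polynomial gap in the objective.

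We borrow several tools. Algorithm~\ref{alg:fast} applies the filtering idea of \citet{brs17} to the statistics of \citet{yuan}. Algorithm~\ref{alg:space} uses multiplicative weights \citep{arora} in polynomial space, in the spirit of \citet{feige}. The reduction starts from $\mathsf{IP}=\PSPACE$ \citep{shamir,shen}. Reducing polymatroid constraints to small sets appears in \citet{im}, and hiding a set by truncation appears in \citet{svitkina}. Lemma~\ref{lem:excl} adapts arguments on enumeration and membership comparability \citep{cai,sivakumar}. The new ingredients are the constructions in Lemmas~\ref{lem:gadget}, \ref{lem:instance} and~\ref{lem:core}.

\section{Preliminaries and Problem Formulation}
Let $[m]=\{1,\dots,m\}$ and $g(A\mid S)=g(A\cup S)-g(S)$. We omit braces around single items. A \emph{polymatroid} is a monotone submodular function with $g(\emptyset)=0$. Submodularity is equivalent to nonnegativity of the \emph{slack}
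\[
g(S\cup a)+g(S\cup b)-g(S)-g(S\cup\{a,b\})
\]
of every \emph{square} $(S;a,b)$, where $a,b\notin S$ are distinct. Polymatroids are closed under nonnegative combinations, under truncation $g\mapsto\min\{g,R\}$, and under precomposition with maps that preserve unions and $\emptyset$. They satisfy
\begin{equation}\label{eq:trans}
g(e\mid S)\le g(e\mid A)+\sum_{a\in A}g(a\mid S).
\end{equation}

\subsection{Utility Function}
Let $\Omega$ be a set of $n\ge k$ items. A \emph{list} is a sequence of at most $k$ distinct items. We also write $\pi$ for the set of items in a list $\pi$, and put $\pi_{[t]}=\pi$ for $t>|\pi|$. A utility $F(\pi)=\sum_{t\in[k]}f_t(\pi_{[t]})$ is \emph{admissible} if every $f_t$ is a polymatroid and $F(\pi)\le1$ for every list. Let $\OPT(F)=\max_\pi F(\pi)$.

\subsection{Problem Formulation}
In \emph{two-stage uniform sampling} \citep{yuan}, a length is drawn uniformly from $[k]$, and then a list $\Pi$ of that length is drawn uniformly. We observe $\Pi$ and feedback in $[0,1]$ with conditional mean $F(\Pi)$. An algorithm receives polynomially many independent samples of an admissible $F$ and returns a list.

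The \emph{pairwise statistics} $\mu(F)$ are the numbers
\[
\E\big[F(\Pi)\;\big|\;|\Pi|=\lambda,\ \Pi_t=i,\ \Pi_{t'}=i'\big],
\]
one for each conditioning event of positive probability. We allow $(t,i)=(t',i')$. In particular, $\mu(F)$ includes the utilities of all lists of length one or two. There are at most $n^5$ events, each of probability at least $n^{-3}$. By Hoeffding's inequality, $\poly(n,1/\eps)$ samples give all these numbers within $\eps$ with probability $1-2^{-n}$.

\begin{definition}
Let $\gamma\in[0,1]$. An admissible $F$ is \emph{$(\gamma,\sigma,\eps)$-certified} if there is a list $\pi^\circ$ such that
\[
G(\pi^\circ)\ge\gamma\,\OPT(G)-\sigma\quad\text{for every admissible $G$ with }\|\mu(G)-\mu(F)\|_\infty\le\eps .
\]
It is \emph{determined} if it is $(1,1/n,1/n^2)$-certified and $\OPT(F)\ge1/8$.
\end{definition}

Here $G$ ranges over \emph{all} admissible utilities. The quality of $\pi^\circ$ must therefore follow from the statistics and diminishing returns, without knowledge of any special family of instances. The condition $\OPT(F)\ge1/8$ ensures that additive sampling error is not the difficulty.

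\section{Algorithm Design}
Our first algorithm is efficient. For $0\le\tau<k$ let $f_{>\tau}=\sum_{t>\tau}f_t$. Following \citet{yuan}, define
\[
\Delta(i,\tau)=\E\big[F(\Pi)\mid |\Pi|=\tau+1,\ \Pi_{\tau+1}=i\big]-\E\big[F(\Pi)\mid|\Pi|=\tau,\ i\notin\Pi\big],
\]
where the second term is $0$ for $\tau=0$. Then $\Delta(i,\tau)=\E f_{>\tau}(i\mid\rho)$ for a uniform $\tau$-set $\rho$ avoiding $i$. These numbers can be estimated in the same way as $\mu(F)$. At each scale $\tau$, Algorithm~\ref{alg:fast} keeps about $\sqrt{n\tau}$ promising items and samples from them.

\begin{algorithm}[ht]
\caption{Filter-and-Sample}\label{alg:fast}
\begin{algorithmic}[1]
\STATE Compute estimates $\widetilde\Delta$ of $\Delta$ within $\eps$.
\STATE Let $\pi^{\rm one}$ consist of an item maximizing $\widetilde\Delta(i,0)$. Let $\pi^{\rm all}$ be a uniform list of length $k$.
\FOR{each $j\ge0$ with $\tau_j:=2^j\lceil n^{1/3}\rceil<k$}
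\STATE Let $A_j$ be the $\lceil\sqrt{n\tau_j}\,\rceil$ items with largest $\widetilde\Delta(i,\tau_j)$.
\STATE Let $\pi^j$ be a uniform list of $\tau_j$ items of $A_j$.
\ENDFOR
\RETURN one of $\pi^{\rm one}$, $\pi^{\rm all}$, $\pi^j$, with probabilities proportional to $2$, $12$, $2(3/4)^j$.
\end{algorithmic}
\end{algorithm}

Our second algorithm uses everything that the statistics imply. Its parameters are a rational $\gamma$ and an accuracy $\eps$ with $1/\eps$ an integer. Given estimates $\widetilde\mu$, lists $\pi,\pi'$ and a number $\theta$, consider the following linear program. Its variables are $g_t(S)\in[0,1]$, with $g_t(\emptyset)=0$, and $G$ denotes the utility that they define.
\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}
\textbf{P.1}$(\pi,\pi',\theta)$: find $g_1,\dots,g_k$ such that\\
all single-item marginals and all slacks of each $g_t$ are nonnegative;\\
$G\le1$ on all lists;\quad $\|\mu(G)-\widetilde\mu\|_\infty\le\eps/3$;\quad $\gamma G(\pi')-G(\pi)\ge\theta$.
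\end{minipage}}
\end{center}
This program has exponential size. Lemma~\ref{lem:test} in the appendix gives a test, running in space $\poly(n,1/\eps)$, with two properties. It accepts if P.1 is feasible. If it accepts, then some admissible $G$ satisfies
\begin{equation}\label{eq:test}
\|\mu(G)-\widetilde\mu\|_\infty\le2\eps/3,\qquad \gamma G(\pi')-G(\pi)\ge\theta-\eps/3 .
\end{equation}

\begin{algorithm}[ht]
\caption{Least-Regret-List}\label{alg:space}
\begin{algorithmic}[1]
\STATE Compute rational estimates $\widetilde\mu$ of $\mu(F)$ within $\eps/3$.
\STATE Let $\mathrm{score}(\pi)$ be the largest multiple $\theta\in[-1,1]$ of $\eps/3$ such that the test accepts P.1$(\pi,\pi',\theta)$ for some $\pi'$, or $-1$ if there is none.
\RETURN a list of minimum score.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
We write $\pi^\diamond$ for the returned list. The first two lemmas analyze the algorithms, assuming that the estimates have the stated accuracy. The next three prove the lower bound.

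\begin{lemma}\label{lem:fast}
Algorithm~\ref{alg:fast} satisfies $\E F(\pi^\diamond)\ge \OPT(F)/(22n^{1/3})-n\eps$.
\end{lemma}
\begin{proof}
Let $\pi^*$ be optimal and $\bar F=\E F(\pi^{\rm all})$. By subadditivity, the terms $t\le\tau_0=\lceil n^{1/3}\rceil$ contribute at most $\tau_0(F(\pi^{\rm one})+2\eps)$ to $F(\pi^*)$.

Fix $\tau=\tau_j<k$. Let $f=f_{>\tau}$ and $m=|A_j|$, and let $\rho$ be a uniform $\tau$-set. Then $\E f(\rho)\le\bar F$. The average of $\Delta(i,\tau)$ over $i$ is the expected $(\tau+1)$st marginal of $f$ along a random order, so it is at most $\bar F/\tau$. Hence the average over $A_j$ is at most $n\bar F/(\tau m)$, and every $i\notin A_j$ satisfies
\[
\E f(i\mid\rho)\le\Delta(i,\tau)\le \frac{n\bar F}{\tau m}+2\eps .
\]
Also $f(A_j)\le(m/\tau)\,\E f(\pi^j)\le (m/\tau)\,\E F(\pi^j)$. With $O=\pi^*_{[2\tau]}$, the terms $\tau<t\le2\tau$ therefore contribute at most
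\[
f(O)\le\E f(\rho)+f(A_j)+\sum_{i\in O\setminus A_j}\E f(i\mid\rho)
\le\sqrt{n/\tau}\,\big(3\bar F+2\E F(\pi^j)\big)+4\tau\eps .
\]
Since $\sqrt{n/\tau_j}\le(3/4)^jn^{1/3}$, summing gives
\[
\OPT(F)\le n^{1/3}\Big(2F(\pi^{\rm one})+12\bar F+\sum_j2(3/4)^j\,\E F(\pi^j)\Big)+10n\eps .
\]
The weights in parentheses sum to at most $22$.
\end{proof}

\begin{lemma}\label{lem:space}
Algorithm~\ref{alg:space} uses space $\poly(n,1/\eps)$. If $F$ is $(\gamma,\sigma,\eps)$-certified, then $F(\pi^\diamond)\ge\gamma\OPT(F)-\sigma-\eps$.
\end{lemma}
\begin{proof}
The triples $(\pi,\pi',\theta)$ can be enumerated in polynomial space. Truncating each $f_t$ at $1$ leaves $F$ unchanged, and the resulting functions satisfy all constraints of P.1 except possibly the last. Thus $\gamma\OPT(F)-F(\pi^\diamond)\le\mathrm{score}(\pi^\diamond)+\eps/3$. Any $G$ as in \eqref{eq:test} has $\|\mu(G)-\mu(F)\|_\infty\le\eps$. So $\mathrm{score}(\pi^\diamond)\le\mathrm{score}(\pi^\circ)\le\sigma+\eps/3$.
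\end{proof}

The lower bound is built from the following gadget. In one case, the values on pairs force a set of \emph{ports} to make all other items redundant. In the other case, the same values leave room for half a unit of utility that no port provides.

\begin{lemma}\label{lem:gadget}
For every $\cL\in\PSPACE$ there is a polynomial $P=P(s)$ with the following property. Given $z\in\{0,1\}^s$ and $2\le\ell\le s$, one can compute in polynomial time a set $\Gamma$, a set of ports $\Gamma_0\subset\Gamma$, an item $\top\in\Gamma\setminus\Gamma_0$, and a circuit for an integer polymatroid $h$ on $\Gamma$. They satisfy $|\Gamma|\le P$ and $h(\top)=h(\Gamma)\le P$, and:
\begin{enumerate}
\item[(a)] If $z\in\cL$, every polymatroid $g$ on $\Gamma$ that is within $\eps$ of $h$ on sets of size at most two has $g(\top\mid\Gamma_0)\le P\eps$.
\item[(b)] If $z\notin\cL$, some polymatroid $h'$ on $\Gamma$ has $h'(S)=h(S)-\frac12\one[S\not\subseteq\Gamma_0]$ whenever $|S|\le\ell$.
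\end{enumerate}
\end{lemma}
\begin{proof}
Take $X,Z,\cN,\Phi$ from Lemma~\ref{lem:core} in the appendix. The items of $\Gamma$ are the sets in $\cN$, the set $Z$, and one more item $*$. For $S\subseteq\Gamma$, let $\bigcup S\subseteq X$ be the union of the items of $S\setminus\{*\}$. Define
\begin{equation}\label{eq:h}
h(S)=\min\big\{\Phi(X),\ \Phi(\textstyle\bigcup S)+(\Phi(X)-\Phi(Z))\,\one[*\in S]\big\}.
\end{equation}
Let $\top$ be the item $X$. For $Y\subseteq X$ write $\hat Y=\{\{a\}:a\in Y\}\subseteq\Gamma$, and let $\Gamma_0=\hat Z\cup\{*\}$.

(a) If $h(\{a,c\})=h(c)$, then $g(a\mid c)\le2\eps$. If $h$ takes the same value on $c$, $\{a,c\}$, $\{b,c\}$ and $\{a,b\}$, then
\begin{equation}\label{eq:triple}
g(c\mid\{a,b\})\le g(c)+g(a\mid c)+g(b\mid c)-g(\{a,b\})\le6\eps .
\end{equation}
By Lemma~\ref{lem:core}(i), \eqref{eq:trans} and induction, each item $N\in\cN$ has $g(N\mid\hat N)\le6|N|\eps$. Also $g(\hat N\mid N)\le2|N|\eps$. So the polymatroid $\Psi(Y)=g(\hat Y)$ is within $7|X|\eps$ of $\Phi$ on $\cN$. Lemma~\ref{lem:core}(ii) now gives
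\[
g(Z\mid\hat Z)\le g(Z)+2|Z|\eps-\Psi(Z)\le\poly(s)\eps .
\]
By \eqref{eq:triple}, $g(\top\mid\{Z,*\})\le6\eps$. The claim follows from \eqref{eq:trans}.

(b) Define $h'$ by \eqref{eq:h} with $\Phi'$ in place of $\Phi$. Note that $\Phi'(X)=\Phi(X)-\frac12$ and $\Phi'(Z)=\Phi(Z)-\frac12$. Let $|S|\le\ell$. If $S\not\subseteq\Gamma_0$, then $\bigcup S$ is not a proper subset of $Z$, so both terms of the minimum fall by $\frac12$. If $S\subseteq\Gamma_0$, then $\bigcup S\subsetneq Z$ because $|Z|>\ell$. The second term is then unchanged, and by monotonicity it attains the minimum for both $h$ and $h'$.
\end{proof}

We next combine many gadgets. The values on small sets will have the same formula whichever group is valuable.

\begin{lemma}\label{lem:instance}
Let $\cL,P,\ell$ be as above, $R=\ell^2P$ and $L\ge9R$. Let $z_1,\dots,z_L\in\{0,1\}^s$, where $z_{j^*}$ is the only string outside $\cL$. Put $k=2LP$ and $n=8L^3P^2$. There is an instance $F$ with $f_1=\dots=f_{k-1}=0$, whose items are dummies and $L$ groups of at most $2LP$ items each, such that:
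\begin{enumerate}
\item[(a)] $F(\pi)\le(R+N_{j^*}(\pi)/8)/L$, where $N_j(\pi)$ counts the items of $\pi$ in group $j$.
\item[(b)] The groups, and the utility of any list with at most $\ell$ non-dummy items, are computable from $z_1,\dots,z_L$ in time $\poly(s,L,2^\ell)$, without knowing $j^*$.
\item[(c)] $F$ is determined.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\Gamma^j,\Gamma^j_0,\top,h_j)$ be the gadget for $z_j$. Group $j$ consists of $L$ copies of $\Gamma^j$, with items $(a,r)$ for $a\in\Gamma^j$ and $r\in[L]$, and of one \emph{seed} for each port. Dummies bring the number of items to $n$. For $C\subseteq[L]$ and $S\subseteq\Omega$, let $S_{j,C}$ be the set of $a\in\Gamma^j$ such that $S$ contains, in group $j$, the seed of $a$ or some $(a,r)$ with $r\in C$. Let $C$ contain each $r$ independently with probability $1/\ell$. Define the polymatroids
\[
b_j(S)=\ell\,\E_C\,h_j(S_{j,C}),\qquad b'(S)=\ell\,\E_C\,h'(S_{j^*,C}),
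\]
where $h'$ comes from Lemma~\ref{lem:gadget}(b) for $z_{j^*}$.

Let $y(S)$ be the number of copies in group $j^*$ in which $S$ has a non-port item. Put
\[
\chi(y)=\tfrac\ell2\big(1-(1-1/\ell)^y\big)-\tfrac y8\quad(0\le y\le\ell),\qquad \chi(y)=\chi(\ell)\quad(y>\ell).
\]
For $y<\ell$ the increments $\frac12(1-1/\ell)^y-\frac18$ are positive and decreasing. Hence $\chi(y(S))$ is a polymatroid, and so is
\[
f(S)=\min\Big\{R,\ \sum_{j\ne j^*}b_j(S)+b'(S)+\chi(y(S))\Big\}+\frac{y(S)}8 .
\]
Set $f_k=f/L$. Then $F(\pi)=f(\pi)/L\le1$, and (a) holds.

(b) Suppose that $S$ has at most $\ell$ non-dummy items. The probability that $S_{j^*,C}$ contains a non-port is $1-(1-1/\ell)^{y(S)}$. Lemma~\ref{lem:gadget}(b) therefore gives $b'(S)+\chi(y(S))=b_{j^*}(S)-y(S)/8$. Since $\sum_jb_j(S)\le\ell\cdot\ell P=R$, we obtain
\begin{equation}\label{eq:small}
f(S)=\sum_{j\in[L]}b_j(S).
\end{equation}
This expression does not involve $j^*$, and each expectation depends on at most $\ell$ coordinates of $C$.

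(c) Let $\pi^\circ$ contain all seeds and the $L$ copies of $\top$ in group $j^*$. It has at most $LP+L\le k$ items, and $F(\pi^\circ)\ge1/8$. Let $\eps=n^{-2}$, and let $G$, with components $g_t$, be admissible with $\|\mu(G)-\mu(F)\|_\infty\le\eps$.

We first show that $g_1,\dots,g_{k-1}$ are negligible. Every dummy $o$ has $\sum_tg_t(o)\le\eps$. Fix a dummy $o$ and a non-dummy $i$, and let $\rho$ be a uniform list of $k-2$ other items. The lists $(i,\rho,o)$ and $(o,\rho,i)$ have the same utility under $F$, so
\[
2\eps\ge\E\big[G(i,\rho,o)-G(o,\rho,i)\big]\ge\E\sum_{t<k}g_t(i\mid\rho_{[t-1]})-\eps .
\]
There are at most $2L^2P=n/(2k)$ non-dummies. Thus $\rho$ consists of dummies with probability at least $1/2$, and then the last sum is at least $\sum_{t<k}g_t(i)-k\eps$. Hence $\sum_{t<k}g_t(i)\le(k+6)\eps$ for all items. Writing $g=g_k$, we get
\[
0\le G(\pi)-g(\pi)\le|\pi|(k+6)\eps\quad\text{for every list }\pi .
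\]
As $k\ge13$, the function $g$ is within $\eps'=3k\eps$ of $f/L$ on sets of size at most two.

We now show that every item is nearly redundant given $\pi^\circ$. By \eqref{eq:small}, a copy of a port has marginal $0$ under $f$ given its seed, and thus at most $2\eps'$ under $g$. Also by \eqref{eq:small}, $f$ agrees with $h_j$ on the sets of size at most two inside any one copy of $\Gamma^j$. For $j\ne j^*$, apply Lemma~\ref{lem:gadget}(a) to $Lg$ on that copy. With \eqref{eq:trans}, it gives $g((\top,r)\mid\pi^\circ)\le3P\eps'$. For $j=j^*$ this marginal is $0$. Finally, $g((a,r)\mid(\top,r))\le2\eps'$ in every group. So $g(e\mid\pi^\circ)\le5P\eps'$ for all $e\in\Omega$, and every list $\pi$ satisfies
\[
G(\pi)\le g(\pi^\circ)+5kP\eps'+k(k+6)\eps\le G(\pi^\circ)+17Pk^2\eps\le G(\pi^\circ)+1/n .
\]
The last step uses $17Pk^2=68L^2P^3\le n$.
\end{proof}

An \emph{excluder} for $\cL$ is a randomized polynomial-time algorithm with the following property, for some constant integer $K$ and all large $s$. Given $L=2^{K\lceil\log_2s\rceil}$ strings of length $s$, exactly one of which is outside $\cL$, it names one that is in $\cL$ with probability at least $1-2^{-s}$.

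\begin{lemma}\label{lem:hard}
Let $\delta>0$. Suppose that a randomized polynomial-time algorithm, given noise-free samples, achieves $\E F(\pi^\diamond)\ge n^{-1/3+\delta}\OPT(F)$ on all large determined instances with $f_1=\dots=f_{k-1}=0$. Then $\PSPACE=\BPP$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:excl} in the appendix, it suffices to build an excluder for each $\cL\in\PSPACE$. Take $\ell=\lceil\log_2s\rceil$. Choose $K$ so that, for large $s$, we have $L\ge9R$ and $L^{3\delta}/(2P)\ge8R+2P+9$. Consider the instance of Lemma~\ref{lem:instance}; it has $n=\poly(s)$.

A sample has more than $\ell$ non-dummies with probability at most
\[
\binom{k}{\ell+1}(2k)^{-(\ell+1)}\le\frac1{(\ell+1)!}=s^{-\omega(1)} .
\]
By Lemma~\ref{lem:instance}(b), we can thus simulate a run of the algorithm in polynomial time, within total variation distance $1/L$. In the simulation, $\E F(\pi^\diamond)\ge n^{-1/3+\delta}/8-1/L$. Since $n^{1/3}\le2LP$ and $n\ge L^3$, Lemma~\ref{lem:instance}(a) gives
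\[
\E N_{j^*}(\pi^\diamond)\ge Ln^{-1/3+\delta}-8-8R\ge2P+1 .
\]
Repeat the simulation $sk^2$ times, and name a group with the smallest average count. That average is at most $k/L=2P$. By Hoeffding's inequality, this group is $j^*$ with probability at most $e^{-2s}$.
\end{proof}

These lemmas yield our main theorem.

\begin{theorem}\label{thm:main}
The following hold with polynomially many two-stage uniform samples.
\begin{enumerate}
\item[(a)] For any inverse polynomial $\eps$, Algorithm~\ref{alg:fast} runs in polynomial time. On every admissible instance, with high probability over the samples, it achieves $\E F(\pi^\diamond)\ge\OPT(F)/(22n^{1/3})-n\eps$.
\item[(b)] Algorithm~\ref{alg:space}, with $\gamma=1$ and $\eps=n^{-2}$, runs in polynomial space. On every determined instance, it achieves $F(\pi^\diamond)\ge(1-16/n)\OPT(F)$ with high probability.
\item[(c)] Fix $\delta\in(0,1/3)$. A randomized polynomial-time algorithm with $\E F(\pi^\diamond)\ge n^{-1/3+\delta}\OPT(F)$ on all large determined instances exists if and only if $\PSPACE=\BPP$.
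\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Lemmas~\ref{lem:fast} and~\ref{lem:space}. Lemma~\ref{lem:hard} gives one direction of (c). For the other, each output bit of Algorithm~\ref{alg:space} is a $\PSPACE$ predicate of $\widetilde\mu$. If $\PSPACE=\BPP$, the output can be computed in randomized polynomial time.
\end{proof}

\subsection{Discussions}
We close with three remarks.

First, $1/3$ is also the optimal exponent in the worst case when computation is unlimited. Let $n=k^3$ and $\ell=\lceil\log_2n\rceil$. Fix a set $A$ of $k^2$ items, let $B$ be a random $k$-subset of $A$, and take $F(\pi)=\min\{|\pi\cap A|,\ell+|\pi\cap B|\}/k$. With probability $1-n^{-\omega(1)}$, no sample has more than $\ell$ items of $A$, and then the samples are independent of $B$. So no algorithm beats $O(n^{-1/3}\log n)$. Unless $\PSPACE=\BPP$, the best exponent in polynomial time is therefore the same whether the data determine the answer or hide it.

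Second, Lemma~\ref{lem:gadget} settles the complexity of approximate fitting, an additive and monotone form of the question of \citet{bhaskar}. The input is a table of values in $[-1,1]$ on all singletons and pairs, and $1/\eps$ in unary. It is $\PSPACE$-complete to distinguish tables that some polymatroid matches exactly from tables that none matches within $\eps$. Membership follows from the proof of Lemma~\ref{lem:test}, with the table in place of the statistics. For hardness, use the table $(h(S)-\frac12\one[S\not\subseteq\Gamma_0])/P$. If $z\notin\cL$, it is matched by $h'/P$. If $z\in\cL$ and $g$ matches it within $\eps$, then Lemma~\ref{lem:gadget}(a), applied to $Pg(S)+\frac12\one[S\not\subseteq\Gamma_0]$, gives $\frac12\le P^2\eps$.

Third, our hard utilities ignore order, so the lower bound also holds for set functions under a cardinality constraint. They have curvature $1$. This is consistent with \citet{yuan}, whose algorithm rules out a polynomial gap at any fixed curvature $c<1$. We do not determine the size of the gap for such $c$.

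\section{Appendix}

\begin{lemma}\label{lem:test}
There is a test using space $\poly(n,1/\eps)$ that accepts if P.1 is feasible, and accepts only if some admissible $G$ satisfies \eqref{eq:test}.
\end{lemma}
\begin{proof}
Write P.1 as $J\le2^{\poly(n)}$ inequalities $a_r\cdot g\le b_r$ over the unit cube. On the cube, $m_r(g)=(a_r\cdot g-b_r)/(6k)$ lies in $[-1,1]$. All coefficients are computable in polynomial space and have a common denominator of polynomial length. Put $\xi=\eps/(15n^3)$ and $\nu=\xi/(12k)$, and take a polynomially bounded integer $T\ge\nu^{-2}\ln J$.

In round $i\in[T]$, give row $r$ the weight $w_r^i=\prod_{i'<i}(1+\nu m_r(g^{i'}))$. Let a coordinate of $g^i$ be $1$ if that coordinate of $\sum_rw_r^ia_r$ is negative, and $0$ otherwise. Then $g^i$ minimizes $\sum_rw^i_rm_r(g)$ over the cube. If this minimum is positive, P.1 is infeasible and we reject. If no round rejects, we accept. A coordinate of $g^i$ is computable in polynomial space from coordinates of earlier vectors. We recompute those when needed, and the recursion has depth $T$. So the test uses polynomial space.

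Suppose that it accepts. The total weight never increases, so $w_r^{T+1}\le J$ for each $r$. From $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ we get $\frac1T\sum_im_r(g^i)\le2\nu$. Thus the average of the $g^i$ violates each inequality by at most $\xi$. Add $\xi\big(n|S|-\binom{|S|}2\big)$ to each of its values $g_t(S)$. This raises all single-item marginals and slacks by at least $\xi$. Dividing by $1+2n^3\xi$ then gives an admissible $G$. The utility of each list has moved by at most $2n^3\xi$, so \eqref{eq:test} holds.
\end{proof}

We use the following form of $\mathsf{IP}=\PSPACE$ \citep{shamir,shen}. For a quantified Boolean formula of size $N$, the protocol over $\mathbb F_{2^N}$ has $T=\poly(N)$ rounds. In round $i$ the prover sends a univariate polynomial of degree at most $\poly(N)$, and the verifier replies with a public uniform challenge $r_i$. The \emph{correct} polynomial $q_i$ is computable in polynomial space from the formula and $r_1,\dots,r_{i-1}$. Given the formula and the challenges, one can compute in polynomial time the value $q_T(r_T)$, the value $q_i(r_i)$ from $q_{i+1}$, and the truth value from $q_1$. For a true formula, the correct messages are always accepted. For a large false formula, every prover is rejected with probability at least $1/2$.

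\begin{lemma}\label{lem:excl}
If every language in $\PSPACE$ has an excluder, then $\PSPACE=\BPP$.
\end{lemma}
\begin{proof}
Consider tuples consisting of a formula, a representation of the field, challenges $r_1,\dots,r_{i-1}$, an affine map $A:\mathbb F_2^d\to\mathbb F_2^b$, and $j\in\mathbb F_2^b$. Let $\cL\in\PSPACE$ contain the tuples for which $A$ does not map the first $d$ bits of $q_i$ to $j$. For $b\le N$, pad the tuples to a common length $s=\poly(N)$. Take an excluder for $\cL$ and put $b=\log_2L$, which is at most $N$ for large $N$.

We can compute at most $2L^2$ candidates that include $q_i$. Keep a set of candidate prefixes, and extend each by one bit at a time in both ways. While there are more than $2L^2$, draw a random affine map $A$. By pairwise independence and Chebyshev's inequality, each value in $\mathbb F_2^b$ is missed by the candidates with probability at most $1/(2L)$. So after an expected constant number of draws, none is missed. Exactly one of the $L$ tuples for this $A$ lies outside $\cL$. The excluder names a value $j$ that the true prefix does not take, and we delete the candidates mapped to $j$. In total we make polynomially many calls, each failing with probability at most $2^{-s}$.

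For $i=1,\dots,T$, compute the candidates for $q_i$ and then draw $r_i$. Except with probability $\poly(N)2^{-N}$, distinct candidates take distinct values at $r_i$, in every round. Now work backwards. The value $q_T(r_T)$ identifies $q_T$ among its candidates. This gives $q_{T-1}(r_{T-1})$, which identifies $q_{T-1}$, and so on. Finally $q_1$ gives the truth value.
\end{proof}

\begin{lemma}\label{lem:core}
Fix $\cL\in\PSPACE$. Given $z\in\{0,1\}^s$ and $2\le\ell\le s$, one can compute in polynomial time a set $X$ of atoms, a set $Z\subset X$ with $|Z|>\ell$, a family $\cN$ of nonempty subsets of $X$, and a circuit for an integer polymatroid $\Phi$ on $X$ with $\Phi(X)\le\poly(s)$, such that:
\begin{enumerate}
\item[(i)] $\cN$ contains $X$ and all singletons. Each member with at least two atoms is not a subset of $Z$, and arises from another member by adding one atom.
\item[(ii)] If $z\in\cL$, every polymatroid $\Psi$ within $\eps$ of $\Phi$ on $\cN$ has $\Psi(Z)\ge\Phi(Z)-\poly(s)\eps$.
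\item[(iii)] If $z\notin\cL$, some polymatroid $\Phi'$ has $\Phi'(Y)=\Phi(Y)-\frac12+\frac12\one[Y\subsetneq Z]$ for every union $Y$ of at most $\ell$ members of $\cN\cup\{Z\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The atoms will be memory atoms $M$ and control atoms $W$. For a fixed $T\subseteq W$, the values on the sets $x\cup T$ with $x\subseteq M$ store a function of a verifier's memory. A few known values will copy this whole function from one $T$ to another, and submodularity will impose inequalities between the copies.

\medskip\noindent\emph{Step 1: a system of constraints.}
Reduce $z$ to a quantified Boolean formula, and unroll the verifier of the protocol above into an acyclic program of polynomial size. Its memory bits are initially zero. Each label $p$ carries one of the instructions in the table below. These suffice to record the prover's bits and the coins, and to evaluate the verifier's circuit gate by gate.

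Add two blocks of memory bits that the program ignores: a block $x^\circ$ of size $2\ell+1$ and a block $M_0$ of size $3$. Let $M$ be the set of all $m\ge8$ bits. We identify a memory state with a subset $x\subseteq M$ and with its indicator vector. Let $v_p(x)$ be the least probability of rejection that a prover can achieve from label $p$ and state $x$. Then $v_{\rm start}(x^\circ)=0$ if $z\in\cL$, and $v_{\rm start}(x^\circ)\ge\frac12$ otherwise. We impose the following constraints on functions $u_p:2^M\to\mathbb R$.
\begin{center}
\begin{tabular}{ll}
instruction at $p$ & constraints\\\hline
accept & $u_p=0$\\
reject & none\\
the prover picks $p_0$ or $p_1$ & $2u_p\le2u_{p_b}$ for $b=0,1$\\
a fair coin picks $p_0$ or $p_1$ & $2u_p\le u_{p_0}+u_{p_1}$\\
go to $p_{x_i}$ & $2u_p\le2u_{p_b}+2\cdot\one[x_i\ne b]$ for $b=0,1$\\
set $x_i:=b$ and go to $p'$ & $u_p$ does not depend on $x_i$;\ \ $2u_p\le2u_{p'}+2\cdot\one[x_i\ne b]$
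\end{tabular}
\end{center}
Each constraint has one of three forms:
\begin{enumerate}
\item[(C1)] $2u_p\le u_{p'}+u_{p''}+\zeta$ pointwise, where $\zeta\in\{0,\,2x_i,\,2-2x_i\}$;
\item[(C2)] $u_p$ does not depend on $x_i$;
\item[(C3)] $u_p=0$.
\end{enumerate}
Call $x$ \emph{legal} if $x\supseteq x^\circ$ and $x\cap M_0=\emptyset$. From now on let $u_p(x)=v_p(x)\one[x\text{ is legal}]$. These functions take values in $[0,1]$ and satisfy all constraints.

Conversely, suppose that real functions $\hat u_p$ satisfy each constraint at each state up to an error $\xi$. Let $d(p)$ be the largest number of labels on a path from $p$. Then
\begin{equation}\label{eq:robust}
v_p(x)=0\quad\Longrightarrow\quad\hat u_p(x)\le2\xi\,d(p).
\end{equation}
Indeed, if $v_p(x)=0$, either $p$ accepts, or the constraints bound $\hat u_p(x)$ by $2\xi$ plus an average of $\hat u$ over successor states of value $0$. Induction gives \eqref{eq:robust}. Because the bound is an average, errors add up along a path instead of multiplying.

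\medskip\noindent\emph{Step 2: the control atoms.}
Let $Q(x)=-2\sum_{i<j}x_ix_j$ and $D=2m+6$. We define subsets of $W$ called \emph{slots}. Each slot $A$ has a multilinear polynomial $Q_A$ of degree at most two and a \emph{correction} $c_A:2^M\to[0,1]$. In the table, $\alpha$, $\beta$ and the $w_p$ are distinct atoms, and $t,t',t''$ are new atoms for each constraint.
\begin{center}
\begin{tabular}{llll}
 & slot $A$ & $Q_A$ & $c_A$\\\hline
once & $\emptyset$ & $Q+D|x|$ & $\frac12\one[x\subseteq x^\circ]$\\
 & $\{\alpha\}$ & $Q$ & $\frac12\one[x\subsetneq x^\circ]$\\
 & $\{\beta\}$ & $Q+D|x|-|x\setminus x^\circ|$ & $0$\\\hline
each label $p$ & $\{w_p\}$ & $Q$ & $u_p$\\\hline
each (C1) & $\{t\}$ & $Q+4|x|$ & $u_p$\\
 & $\{t,t'\}$ & $Q+\zeta$ & $u_{p'}$\\
 & $\{t,t''\}$ & $Q$ & $u_{p''}$\\
 & $\{t,t',t''\}$ & $Q-4|x|$ & $u_p$\\\hline
each (C2) & $\{t\}$ & $Q$ without the monomials containing $x_i$ & $u_p$\\\hline
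each (C3) & $\{t\}$ & $0$ & $u_p$
\end{tabular}
\end{center}
Let $A$ be a slot of a constraint, with correction $u_q$. Join it to $\{w_q\}$ by a path whose interior consists of new singleton slots, all with correction $u_q$. The path has one step for each multilinear monomial of degree at most two, hence at most $m^2$ steps. That step changes the coefficient of the monomial from its value in $Q_A$ to its value in $Q$.

The union of two consecutive slots on a path is a \emph{link}. A link takes the polynomial and correction of whichever of its two slots has the smaller coefficient at that step, breaking ties arbitrarily. Finally, let $W$ be the set of all control atoms, with $Q_W=Q-D|x|$ and $c_W=0$.

Let $\mathcal A$ consist of the slots, the links and $W$. This family is closed under intersection. To see this, partition $W$ into the triples $\{t,t',t''\}$ and singletons. The slots within one part are closed under intersection. Each link is a union of slots from two parts, and different links use different pairs of parts. So two distinct members other than $W$ meet in a slot. Let $\cl(T)$ be the smallest member of $\mathcal A$ containing $T\subseteq W$.

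We treat two versions together. The \emph{plain} version is $H_A=Q_A$. The \emph{corrected} version, used only when $z\notin\cL$, is $H_A=Q_A+c_A$. In both, $|H_A|\le4m^2$, and the following hold.
\begin{enumerate}
\item[(H1)] \emph{Each $H_A$ is submodular in $x$.} A coefficient $-2$ on $x_ix_j$ gives slack $2$, and a correction removes at most $2$. Otherwise the coefficient is $0$. This happens only on the paths for (C2) and (C3), and there the correction does not depend on $x_i$ or does not depend on $x_j$.
\item[(H2)] \emph{If $A\subset B$ are in $\mathcal A$, then $H_A-H_B$ is nondecreasing in $x$.} For a link $B$ and one of its two slots, the difference is a nonnegative multiple of a monomial. For nested slots in a triple, the slope $4$ outweighs $\zeta$ and the two corrections. For $A=\emptyset$ and $B=\{\beta\}$, the difference is $|x\setminus x^\circ|$, plus $\frac12\one[x\subseteq x^\circ]$ in the corrected version; both are nondecreasing. In the other cases with $A=\emptyset$ or $B=W$, the slope $D$ dominates. The remaining cases follow by transitivity.
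\end{enumerate}

\medskip\noindent\emph{Step 3: the polymatroids.}
Write $\omega=w_{\rm start}$. Call the squares $(\{t\};t',t'')$ of the constraints (C1), and the square $(\emptyset;\alpha,\omega)$, \emph{special}. No two of them share a corner. Let $\kappa(T)=-4\binom{|T|}2+\iota(T)$, where $\iota$ is $1$ at the bottom and top of each special square, $-1$ at its two middle corners, and $0$ elsewhere.

Every square of $\kappa$ has nonnegative integer slack. The slack is $0$ exactly when $\iota=1$ at the bottom and top and $\iota=-1$ at both middle corners. In that case the top is the top of a special square, and its only subsets with $\iota=-1$ are the middle corners of that square. So special squares have slack $0$ and all others have slack at least $1$.

Let $X=M\cup W$ and $Z=x^\circ\cup\{\alpha\}$. Put $\Lambda=16m^2$ and $\Lambda'=8m^2+\Lambda(4|W|+2)$. For $x\subseteq M$ and $T\subseteq W$, consider
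\[
H_{\cl(T)}(x)+\Lambda\kappa(T)+\Lambda'|x\cup T| ,
\]
minus its value at $x=T=\emptyset$. Call this function $\Phi(x\cup T)$ in the plain version and $\Phi'(x\cup T)$ in the corrected version. The function $\Phi$ is integral, polynomially bounded and computable in polynomial time.

Both functions are monotone by the choice of $\Lambda'$. For submodularity, squares with two memory atoms are handled by (H1), and squares with one atom of each kind by (H2). Squares with two control atoms that are not special are handled by the choice of $\Lambda$. At a state $x$, the square of a constraint (C1) has slack $\zeta(x)$ under $\Phi$, and slack $(\zeta+u_{p'}+u_{p''}-2u_p)(x)\ge0$ under $\Phi'$. The square $(x;\alpha,\omega)$ has slack $0$ under $\Phi$. Under $\Phi'$ its slack is $u_{\rm start}(x)-\frac12\one[x=x^\circ]$, which is nonnegative because $z\notin\cL$.

\medskip\noindent\emph{Step 4: the family $\cN$, and parts (i) and (iii).}
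Start with the following sets:
\begin{itemize}
\item $x\cup A$, for each slot or link $A\notin\{\emptyset,\{\alpha\},\{\beta\}\}$ and each $x$ with $|x|\le2$ or $|x|\ge m-2$;
\item $x^\circ\cup\{\alpha,\omega\}$, $x^\circ\cup\{\beta\}$ and $X$.
\end{itemize}
Order each of them as follows: first its control atoms, beginning with one other than $\alpha$; then its atoms in $M_0$; then the rest. Let $\cN$ consist of all nonempty prefixes and all singletons. This gives (i).

Each member of $\cN\cup\{Z\}$ meets $\{\alpha,\beta\}$, meets $M_0$, or has at most two memory atoms. Let $Y=x\cup T$ be a union of at most $\ell$ members. As $|x^\circ|>2\ell$, either $T$ meets $\{\alpha,\beta\}$ or $x$ is not legal. By definition, $\Phi'(Y)=\Phi(Y)-\frac12+c_{\cl(T)}(x)$. If $T$ is empty or meets $\{\alpha,\beta\}$, then $\cl(T)\in\{\emptyset,\{\alpha\},\{\beta\},W\}$ and $c_{\cl(T)}(x)=\frac12\one[Y\subsetneq Z]$. Otherwise $Y\not\subseteq Z$, and the correction vanishes because $x$ is not legal. This proves (iii).

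\medskip\noindent\emph{Step 5: part (ii).}
Let $z\in\cL$ and $E=\Psi-\Phi$, and define $\hat u_p(x)=E(x\cup\{w_p\})$.

Consider a link $B$ and one of its two slots $A$. Fix the values of the at most two variables in the monomial of that step. On the resulting subcube, $\Phi(x\cup B)-\Phi(x\cup A)$ is constant, while $\Psi(x\cup B)-\Psi(x\cup A)$ is nonincreasing by submodularity. At the least and greatest points of the subcube, both sets lie in $\cN$. Hence
\[
|E(x\cup B)-E(x\cup A)|\le2\eps\qquad\text{for \emph{all} }x\subseteq M .
\]
Summing along a path, each slot $A$ of a constraint with correction $u_q$ has $|E(x\cup A)-\hat u_q(x)|\le4m^2\eps$.

It follows that the $\hat u_p$ satisfy every constraint up to $O(m^2\eps)$:
\begin{itemize}
\item For (C1), the special square at $x$ has slack $\zeta(x)$ under $\Phi$ and nonnegative slack under $\Psi$.
\item For (C2), the marginal of atom $i$ given $x\cup\{t\}$ is constant under $\Phi$ and nonincreasing under $\Psi$. The two are within $2\eps$ at $x=\emptyset$ and at $x=M\setminus\{i\}$. So changing $x_i$ changes $E(x\cup\{t\})$ by at most $2\eps$.
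\item For (C3), the same holds for every $i$, and $|E(\{t\})|\le\eps$. So $|E(x\cup\{t\})|\le(2m+1)\eps$.
\end{itemize}
By \eqref{eq:robust}, $E(x^\circ\cup\{\omega\})=\hat u_{\rm start}(x^\circ)\le\poly(s)\eps$.

The definition of $Q_{\{\beta\}}$ gives $\Phi(x^\circ\cup\{\beta\})=\Phi(x^\circ)+\Phi(\{\beta\})$. Subadditivity of $\Psi$ then yields $E(x^\circ)\ge-2\eps$. Finally, the square $(x^\circ;\alpha,\omega)$ has slack $0$ under $\Phi$, so
\[
E(Z)\ge E(x^\circ)+E(x^\circ\cup\{\alpha,\omega\})-E(x^\circ\cup\{\omega\})\ge-\poly(s)\eps .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2012)]{arora} S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
\bibitem[Asadpour et~al.(2020)]{asadpour} A. Asadpour, R. Niazadeh, A. Saberi, A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458, 2020.
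\bibitem[Balcan and Harvey(2011)]{balcan} M.-F. Balcan, N. J. A. Harvey. Learning submodular functions. \emph{STOC}, 2011.
\bibitem[Balkanski et~al.(2016)]{brs16} E. Balkanski, A. Rubinstein, Y. Singer. The power of optimization from samples. \emph{NIPS}, 2016.
\bibitem[Balkanski et~al.(2017)]{brs17} E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. \emph{STOC}, 2017. arXiv:1512.06238.
\bibitem[Bhaskar and Kumar(2018)]{bhaskar} U. Bhaskar, G. Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.
\bibitem[Cai and Hemachandra(1991)]{cai} J.-Y. Cai, L. A. Hemachandra. A note on enumerative counting. \emph{Information Processing Letters} 38, 1991.
\bibitem[Chen et~al.(2020)]{chen} W. Chen, X. Sun, J. Zhang, Z. Zhang. Optimization from structured samples for coverage functions. \emph{ICML}, 2020. arXiv:2007.02738.
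\bibitem[Feige and Kilian(1997)]{feige} U. Feige, J. Kilian. Making games short. \emph{STOC}, 1997.
\bibitem[Hannula(2023)]{hannula} M. Hannula. Information inequality problem over set functions. arXiv:2309.11818, 2023.
\bibitem[Im et~al.(2025)]{im} S. Im, B. Moseley, H. Q. Ngo, K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.
\bibitem[Seshadhri and Vondr\'ak(2014)]{seshadhri} C. Seshadhri, J. Vondr\'ak. Is submodularity testable? \emph{Algorithmica} 69, 2014.
\bibitem[Shamir(1992)]{shamir} A. Shamir. IP = PSPACE. \emph{Journal of the ACM} 39, 1992.
\bibitem[Shen(1992)]{shen} A. Shen. IP = PSPACE: simplified proof. \emph{Journal of the ACM} 39, 1992.
\bibitem[Sivakumar(1999)]{sivakumar} D. Sivakumar. On membership comparable sets. \emph{Journal of Computer and System Sciences} 59, 1999.
\bibitem[Svitkina and Fleischer(2011)]{svitkina} Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40, 2011.
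\bibitem[Yuan and Tang(2024)]{yuan} J. Yuan, S. Tang. Learning submodular sequencing from samples. arXiv:2409.05265, 2024.
\bibitem[Zhang et~al.(2022)]{zhang} G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on a budget. \emph{Data Mining and Knowledge Discovery} 36, 2022.
\end{thebibliography}

\end{document}
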